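# Exact Selection for Matrix-wise $\ell_0$-constrained Sparse Nonnegative Least Squares: All Budgets in Deterministic Subquadratic Time per Column

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse nonnegative least squares with a budget of $q$ non-zero entries, shared by $n$ columns of length $r$, can be solved in two steps: compute a Pareto front for each column, then select one point on each front. Nadisic, Cohen, Vandaele and Gillis proved that a greedy selection is optimal up to the error of one column. We remove this error for all budgets at once. Our algorithm is deterministic, and takes $\tilde O(nr^2)$ operations for real costs and $\tilde O(nr^{1.8894})$ time for integer costs. The best published bound is $\tilde O(nr^2\sqrt{\min(n,r)})$, and it is randomized. We also lower the deterministic cost of a single budget from $O(nr+r^4)$ to $O(nr)+\tilde O(r^{2.8894})$ for integer costs. Finally, we give a randomized variant that handles all budgets $q=O(n)$ in near-linear time.

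## 1 Introduction

Many data sets consist of nonnegative mixtures of a few components, whose number varies between data points. For instance,

- a pixel of a hyperspectral image may show one material or several;
- a pixel of a facial image may belong to one feature or several.

Given $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{m\times n}$, Nadisic et al. (2020) therefore constrain the sparsity of the whole coefficient matrix:
$$\min_{X\ge0}\|B-AX\|_F^2\quad\text{such that}\quad\|X\|_0\le q.\tag{1}$$

### 1.1 Selecting among Pareto fronts

Their algorithm, Salmon, first computes or approximates
$$C(i,j)=\min\{\|B(:,j)-A\xi\|_2^2:\ \xi\ge0,\ \|\xi\|_0\le i\},\qquad 0\le i\le r,\quad 1\le j\le n.$$
It then chooses a sparsity level for each column.

We call $x\in\{0,\dots,r\}^S$ a *selection* on a set $S$ of columns. Its *weight* is $w(x)=\sum_jx_j$, and its *cost* is $f(x)=\sum_jC(x_j,j)$. The selection step is the problem
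$$f^*(q)=\min\{f(x):\ x\in\{0,\dots,r\}^n,\ w(x)\le q\}.\tag{2}$$
When $C$ is exact, solving (2) solves (1) globally. Theorem 1 of Nadisic et al. states that their greedy selection costs at most
$$f^*(q)+\max_j\|C(:,j)\|_\infty .$$
A good value of $q$ is rarely known beforehand, so one would like the entire function $f^*$. This is the Pareto front of the matrix-wise problem.

### 1.2 Contribution and outline of the paper

We compute $f^*$ exactly, by merging tables along a binary tree of columns. Each merge rests on two ideas.

1. Optimal selections can be split into few families, each revealed in few rounds. Two members that agree so far differ in at most two columns in the next round.
2. A round then consists of many sparse convolutions. Since only two columns move on each side, we can redistribute the columns between the sides and pack $\mu$ of these convolutions into $\tilde O(\sqrt\mu)$ dense ones.

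The results are as follows, where † marks randomized algorithms.

| Budgets | Earlier work | Here, real costs | Here, integer costs |
|---|---|---|---|
| All (Theorem 1) | $\tilde O(nr^2\min(n,r))$; $\tilde O(nr^2\sqrt{\min(n,r)})$† | $\tilde O(nr^2)$ | $\tilde O(nr^{1.8894})$ |
| One, deterministically (Theorem 2) | $O(nr+r^4)$ | $O(nr)+\tilde O(r^3)$ | $O(nr)+\tilde O(r^{2.8894})$ |
| All $q\le kn$ (Theorem 3) | as for all budgets | $\tilde O(nrk)$† | $\tilde O(nrk^{0.8894})$† |

For real costs we count arithmetic operations and comparisons, and $\tilde O$ hides powers of $\log(nr)$. For integer costs in $[-M,M]$, it hides powers of $\log(nrM)$.

Section 2 reviews earlier work. Section 3 presents the algorithm and the main theorem, Section 4 gives the two variants, and Section 5 concludes.

## 2 Related work

### 2.1 Multiple-choice knapsack

Problem (2) is a multiple-choice knapsack problem with weights at most $r$. Dynamic programming solves all budgets in $O(n^2r^2)$ operations.

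The closest work is Zhou (2026a). His Theorem 1.5 gives the randomized bound in the table, and his Theorem 1.3, applied along a binary tree, gives $\tilde O(nr^3)$ deterministically.

For one budget, Pawlewicz (2026) obtains $O(nr+r^4)$ deterministically, and Vaughn (2026) obtains $\tilde O(nr+r^2\min(n,r))$ with randomization. Our Theorem 2 is an improvement among deterministic algorithms only.

### 2.2 Fast convolution

The $(\min,+)$-convolution of two vectors $a,b$ has entries $\min_{i+j=t}(a_i+b_j)$. Call $\beta\in[3/2,2]$ *admissible* if, for integer vectors of length $\ell$, it can be computed deterministically in time $\tilde O(\ell^\beta)$, up to a polynomial factor in the bit length.

Alman and Vassilevska Williams (2026) gave the first truly subquadratic algorithm. By an algorithm of Liu, in the form stated by Zhou (2026b, Lemma 3.9), $\beta=1.8340$ is admissible. We use this as a black box and set
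$$\gamma=\frac{2+2\beta}{3},$$
so that $\gamma<1.8894$ for this value of $\beta$. For real costs we take $\beta=\gamma=2$.

### 2.3 Tools from earlier work

- The walk in Lemma 1(c) is the usual proximity argument (Eisenbrand and Weismantel, 2020; Vaughn, 2026, Lemma 3).
- Breaking ties with one digit per tree level is in the spirit of Agrawal et al. (2015).
- Lemma 2 uses the $\varepsilon$-net idea of Haussler and Welzl (1987).
- Lemma 3 is standard, and combines Beck and Fiala (1981) with Raghavan (1988).
- Section 4.1 adapts the efficiency-based exchanges of Bringmann (2024) and Jin (2024).
- The random grouping in Section 4.2 follows Bringmann (2017) and Cygan et al. (2019).

## 3 Solving the selection step for all budgets

In this section $C$ is an arbitrary matrix. Adding zero columns does not change $f^*$, so assume $n=2^h\ge2$. Place the columns, in order, at the leaves of a complete binary tree, and identify each node with its set of columns. We write $x_S$ for the restriction of $x$ to $S$.

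### 3.1 Canonical selections

Let $Q=nr+1$, and let $\pi_j$ be the binary expansion of $j-1$ read in base $Q$. Define the perturbed costs
$$\hat C(i,j)=Q^hC(i,j)+i\pi_j,\qquad \hat f(x)=\sum_j\hat C(x_j,j).$$
For real costs, use the pairs $(C(i,j),i\pi_j)$ in lexicographic order.

The sum $\sum_jx_j\pi_j$ has no carries in base $Q$ and is less than $Q^h$. Hence minimizing $\hat f$ also minimizes $f$. A selection on $S$ is *canonical* if it minimizes $\hat f$ among the selections on $S$ of the same weight.

**Lemma 1.**

(a) *Every restriction of a canonical selection is canonical.*

(b) *On each set of columns, there is only one canonical selection of a given weight.*

(c) *Two canonical selections $x,y$ on the same set differ in at most $2r+|w(x)-w(y)|$ columns.*

*Proof.* (a) A cheaper restriction of the same weight could be substituted into the selection.

(b) Suppose $x\ne y$ are canonical on $S$ and have equal weight. Take a lowest node $K$ such that their restrictions to $K\cap S$ differ but have equal weight. This node is not a leaf.

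By (a), the two restrictions have the same perturbed cost, so their sums $\sum x_j\pi_j$ and $\sum y_j\pi_j$ have the same digits. One digit is the weight in the right child of $K$. Thus the weights agree in both children, while the selections differ in one of them. This contradicts the choice of $K$.

(c) By (a) and (b), no nonempty set of non-zero differences $x_j-y_j$ sums to zero. Order these differences by taking a positive one when the partial sum is at most zero, and a negative one otherwise. When the required sign runs out, append the rest.

The partial sums stay in $[-r,r]$, and then move monotonically to $w(x)-w(y)$. They are distinct, which gives the bound. ∎

**The greedy path.** Take the lower convex hull of each column of $\hat C$, and sort all hull edges by slope. Starting from $0$, traverse them in this order. Each step raises one coordinate, and the path ends at $(r,\dots,r)$.

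Every selection $g$ on this path is canonical. Indeed, for a common slope $\lambda$, each $g_j$ minimizes $\hat C(i,j)-\lambda i$. This is the optimality of the intermediate greedy solutions noted by Nadisic et al. We compute the path once, in time $\tilde O(nr)$.

**Storage.** Let $\mathcal X_K$ be the family of the $|K|r+1$ canonical selections on a node $K$. We store each member by its cost and by pointers to its restrictions to the children. This supports two operations for any $S\subseteq K$.

- One bottom-up pass, in time $\tilde O(|K|r)$, gives the weight and cost on $S$ of every selection stored at or below $K$. By Lemma 1, these weights identify the restrictions.
- After this pass, the columns of $S$ where two members differ can be listed in time $\tilde O(1)$ each. We descend only into nodes where their weights on $S$ differ.

### 3.2 Layered families

A family $\mathcal U\subseteq\mathcal X_K$ is *layered* along a chain $\emptyset=S_0\subseteq\dots\subseteq S_R=K$ if the following holds for every $a\ge1$: any two members that agree on $S_{a-1}$ differ in at most two columns of $S_a$.

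**Lemma 2.** *In deterministic time $\tilde O(|K|r)$, one can partition $\mathcal X_K$ into $\tilde O(1)$ layered families, with chains of length $\tilde O(1)$.*

*Proof.* Put $\Lambda=\lceil\log_2(2nr)\rceil$.

*Hash functions.* Let $P$ be a prime and $S$ a set of columns, numbered from zero. For $\alpha\in\mathbb F_P$, let $\phi_\alpha(j)$ be the value at $\alpha$ of the polynomial whose coefficients are the base-$P$ digits of the number of $j$.

Two distinct columns collide for at most $\Lambda$ values of $\alpha$. Each *class* $\phi_\alpha^{-1}(b)$ has at most $\lceil|S|/P\rceil$ columns, because numbers differing only in their last digit never collide.

Let $Z\subseteq S$ have $P$ elements. For random $\alpha$, the expected number of colliding ordered pairs in $Z$, including equal pairs, is at most $2\Lambda P$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E|\phi_\alpha(Z)|\ge P/(2\Lambda)$. Therefore, for uniform $\alpha$ and $b$,
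$$\Pr\big[\phi_\alpha^{-1}(b)\cap Z\neq\emptyset\big]\ge\frac1{2\Lambda}.\tag{3}$$

*Halving the columns.* Fix a prime $P\in[64\Lambda^3,128\Lambda^3]$, a nonempty family $\mathcal Y\subseteq\mathcal X_K$, and $S\subseteq K$ with $|S|\ge P$. A set $S'\subseteq S$ partitions $\mathcal Y$ into *fibers*, according to the restriction to $S'$.

Start with $S'=\emptyset$. As long as adding some class to $S'$ at least halves the fiber of $|\mathcal Y|/(16\Lambda^2)$ or more members, add that class. Each of the $P^2$ classes is tested with one bottom-up pass.

The fiber of a member can be halved at most $\Lambda$ times, so at most $16\Lambda^3$ classes are added. Each has at most $2|S|/P$ columns, and hence $|S'|\le|S|/2$.

Measure the distance between members by the number of columns of $S$ where they differ, and call them *far* if it is at least $P$. For a final fiber $F$, let $b_F|F|$ be its number of far ordered pairs.

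Whenever a class separates two members of $F$, it halves the fiber of at least one of them. By (3), a random class thus halves the fiber of at least $\sum_Fb_F/(4\Lambda)$ members on average. Since the procedure has stopped,
$$\sum_Fb_F\le\frac{|\mathcal Y|}{4\Lambda}.\tag{4}$$

*Choosing centers.* Some member of $F$ is far from at most $b_F$ others. So there is a set $G\subseteq F$ of diameter at most $2P$ with $|F\setminus G|\le b_F$.

We choose a center of $F$ recursively. A singleton returns its element. A larger list, of size at most $2^t$, is split into two lists of size at most $2^{t-1}$, each returning a candidate. We return a candidate that has more than half of the list within distance $2Pt$, or an arbitrary candidate if neither qualifies.

We claim that if $G$ contains more than half of the list, then all of $G$ is within distance $2P(t+1)$ of the output. This holds for singletons. Otherwise $G$ contains more than half of one sublist, whose candidate qualifies by induction. Any qualifying candidate is within $2Pt$ of some member of $G$, which proves the claim.

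Put $D=2P(\Lambda+1)$. If $b_F<|F|/2$, the claim applies to $F$. In either case, at most $2b_F$ members are farther than $D$ from the center. By (4), there are at most $|\mathcal Y|/(2\Lambda)$ such members in total. This step uses $\tilde O(|\mathcal Y|)$ distance tests, each listing at most $D+1$ differences.

*Building the chains.* Keeping $\mathcal Y$ fixed, start with $S=K$ and repeatedly replace $S$ by $S'$. Once $|S|<P$, finish with $S'=\emptyset$ and an arbitrary center. This gives at most $\Lambda$ layers $S\setminus S'$.

At least half of $\mathcal Y$ is within distance $D$ of its center at every step. Retain these members, and call the columns where they differ from their centers their *mistakes*.

Now hash $K$ with a prime $P'>\Lambda^2D^2$ of that order of magnitude. A retained member has at most $\Lambda D^2$ pairs of mistakes lying in a common layer. Hence some $\alpha\in\mathbb F_{P'}$ separates all these pairs. Assign the member to one such $\alpha$.

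For each $\alpha$, cut every layer into the classes of $\phi_\alpha$, and form a chain by adding these pieces one at a time, innermost layer first. Consider two members assigned to $\alpha$ that agree before some piece. They have the same center for its layer, and each has at most one mistake in the piece. They therefore differ in at most two of its columns.

We apply this construction to $\mathcal Y=\mathcal X_K$, and repeat it on the members not retained. There are at most $\Lambda+1$ repetitions. ∎

### 3.3 Merging two tables

Let $K$ have children $I$ and $J$, and put $N=|K|r+1$. Fix layered families $\mathcal U\subseteq\mathcal X_I$ and $\mathcal V\subseteq\mathcal X_J$, with chains $(S_a)$ and $(T_b)$. Write $\mathcal U_a$ and $\mathcal V_b$ for their sets of restrictions to $S_a$ and $T_b$. A *target* is a member of $\mathcal X_K$ whose halves lie in $\mathcal U$ and $\mathcal V$.

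For all $a,b$, we compute a list $\mathcal H_{a,b}\subseteq\mathcal U_a\times\mathcal V_b$ with the following property.

> **(I)** The list has at most one pair of each weight, and contains the restriction of every target.

If $a=0$ or $b=0$, we take the whole product. Otherwise, for $y=(u',v')\in\mathcal U_{a-1}\times\mathcal V_{b-1}$, let
$$U_y=\{u\text{ extending }u':(u,v')\in\mathcal H_{a,b-1}\},\qquad
V_y=\{v\text{ extending }v':(u',v)\in\mathcal H_{a-1,b}\}.$$
We call each nonempty product $U_y\times V_y$ a *box*. The boxes are found by sorting the two earlier lists.

By (I) for those lists, the restriction of every target to $S_a\cup T_b$ lies in a box, and
$$\sum_y|U_y|\le N,\qquad\sum_y|V_y|\le N.\tag{5}$$
Any two members of $U_y$ differ in at most two columns, and the same holds for $V_y$.

> **Algorithm 1: exact selection for all budgets**
>
> 1. Compute $\hat C$, the greedy path, and the tables of the leaves.
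> 2. For each internal node $K$, from the bottom up:
>    - Partition the tables of its children with Lemma 2.
>    - For each pair of families, and each $a,b\ge1$ in increasing order, list candidates in $\mathcal U_a\times\mathcal V_b$ that include every canonical pair lying in a box. Keep the cheapest candidate of each weight, under $\hat f$, as $\mathcal H_{a,b}$.
>    - Among the final lists of all pairs of families, keep the cheapest selection of each weight as $\mathcal X_K$.
> 3. Return the prefix minima of the original costs at the root.

It remains to list the candidates. The members of $V_y$ have distinct weights, all within $2r$ of each other. Thus $|V_y|\le2r+1$, and by (5) all boxes together contain $O(|K|r^2)$ pairs. For real costs, we simply list them all.

### 3.4 Packing boxes into convolutions

For integer costs, we use the following lemma, proved in Appendix A.

**Lemma 3.** *Consider an integer matrix with at most $\mu$ rows, $\ell$ columns and entries in $[-r,r]$. In deterministic time $\tilde O(\mu\ell+\mu^5)$, its columns can be split into two parts so that, in every row, each part has half the row sum up to an error $O(r\sqrt{\mu\log(2\mu)})$.*

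**Lemma 4.** *For integer costs, the candidates for $\mathcal H_{a,b}$ can be listed in deterministic time $\tilde O(|K|r^\gamma)$.*

*Proof.* Put $S=S_a\cup T_b$ and $\mu=\lceil r^{2(2-\beta)/3}\rceil$.

*Small boxes.* List all pairs of the boxes with $\min(|U_y|,|V_y|)\le r/\mu$. By (5), there are at most $2Nr/\mu$ such pairs, and at most $N\mu/r\le2|K|\mu$ boxes remain.

*Batches.* In each remaining box, choose a pair $c$ as its *anchor*. Group the boxes by $t=\lfloor w(c)/r\rfloor$, and cut each group into as few batches of at most $\mu$ boxes as possible. There are $O(|K|)$ batches.

For each $t$, restrict the greedy path to $S$, and let $g$ be its first selection of weight at least $tr$. Then $g$ is canonical, and $|w(c)-w(g)|<r$ for every anchor of the group. We process the groups in increasing order. One sweep through the at most $|K|r$ steps involving $S$ maintains the weight and cost of $g$ in every node.

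Suppose a box contains a canonical pair $x$. It differs from the anchor in at most four columns, so
$$|w(x)-w(g)|\le5r.\tag{6}$$
By Lemma 1(c), the anchor then differs from $g$ in at most $7r+4$ columns.

Both halves of an anchor are canonical, so its differences from $g$ can be listed by descending the tree. We discard the box as soon as more than $7r+4$ are found.

*Redistributing the columns.* Fix a batch, and form the matrix with one row $c-g$ per anchor. It has $O(\mu r)$ non-zero columns.

By two levels of Lemma 3, split $S_a$ into four parts. In every row, each part has a quarter of the sum over $S_a$, up to $\tilde O(r\sqrt\mu)$. Split $T_b$ in the same way. Zero columns are implicitly placed in the first part.

Consider the 36 sets $E$ consisting of two parts of $S_a$ and two parts of $T_b$, and write $\bar E=S\setminus E$. For each of them and each anchor,
$$w(c_E)-w(g_E)=\tfrac12\big(w(c)-w(g)\big)\pm\tilde O(r\sqrt\mu)=\pm\tilde O(r\sqrt\mu).\tag{7}$$
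The same holds for $\bar E$.

For each $E$, form two lists from the boxes of the batch.

- The left list contains $(u,c_{T_b})_E$ for every $u\in U_y$ that differs from its anchor only inside $E$.
- The right list contains $(c_{S_a},v)_{\bar E}$ for every $v\in V_y$ that differs from its anchor only inside $\bar E$.

Let $x=(u,v)$ be a canonical pair in one of these boxes. The columns where $u$ differs from the anchor lie in two parts of $S_a$. Those for $v$ lie in two parts of $T_b$. Some $E$ therefore contains the former and avoids the latter. For this $E$, the left list contains $x_E$ and the right list contains $x_{\bar E}$.

*The convolution.* Give a selection $z$ the key
$$\kappa(z)=Q\hat f(z)+(\text{weight of }z\text{ in }S_a).$$
Keys are additive over columns. Store a left entry $z$ at index $w(z)-w(g_E)$ with value $\kappa(z)-\kappa(g_E)$. Keep the minimum at each index, and use $+\infty$ for empty ones. Do likewise on the right.

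These values take time $\tilde O(r)$ per anchor, from its listed differences, and $\tilde O(1)$ per entry.

By (7), all indices have absolute value $\tilde O(r\sqrt\mu)$. By (6), we need the convolution only at indices in $[-5r,5r]$. Cut both vectors into blocks of length $r$. Each left block must be convolved with only $O(1)$ right blocks, so the time is $\tilde O(\sqrt\mu\,r^\beta)$.

Any left entry and any right entry together form a selection on $S$, even when they come from different boxes. A canonical selection has the least key among those of its weight. Hence, for $x$ and $E$ as above, the convolution at $w(x)-w(g)$ equals $\kappa(x)-\kappa(g)$.

Since $\kappa(x)\bmod Q=w(u)$, this output reveals $w(u)$ and $w(v)$. We decode every finite output in this way, and list the members of $\mathcal U_a$ and $\mathcal V_b$ with those weights if both exist. By Lemma 1(b), the pair $x$ is listed.

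*Time.* Summing over the small boxes and the batches gives
$$\tilde O\Big(|K|\Big(\frac{r^2}{\mu}+\sqrt\mu\,r^\beta+\mu^2r+\mu^5\Big)\Big).$$
The first two terms are $O(r^\gamma)$ by the choice of $\mu$. Since $\beta\ge3/2$, we have $\mu=O(r^{1/3})$, so the last two are $O(r^{5/3})=O(r^\gamma)$. ∎

### 3.5 Optimality and computational cost

**Theorem 1 (Optimality of the selection step for all budgets).** *Algorithm 1 is deterministic and computes $f^*(q)$ for every $q\in\{0,\dots,nr\}$. It requires*

- *$\tilde O(nr^2)$ operations for real costs;*
- *time $\tilde O(nr^{(2+2\beta)/3})$ for integer costs and any admissible $\beta$, in particular $\tilde O(nr^{1.8894})$.*

*Afterwards, for any $q$, a selection $x$ with $w(x)\le q$ and $f(x)=f^*(q)$ can be read off in time $\tilde O(n)$.*

*Proof.* Assume that the tables of the children of $K$ are correct.

Property (I) holds for $a=0$ or $b=0$ by Lemma 1. Suppose it holds for $(a,b-1)$ and $(a-1,b)$. The restriction of a target to $S_a\cup T_b$ then lies in a box. It is canonical, so it is listed. It is the unique cheapest selection of its weight, so it is kept. This proves (I) for all $a,b$.

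By Lemma 1(a), every member of $\mathcal X_K$ is a target for some pair of families. It therefore appears in a final list and is kept. Induction on the tree gives the root table, whose prefix minima are $f^*$. Selections are recovered by following pointers.

At a node $K$, Lemma 2 costs $\tilde O(|K|r)$. There are $\tilde O(1)$ lists, each costing $\tilde O(|K|r^\gamma)$ by Section 3.3 or Lemma 4. Finally, $\sum_K|K|=O(n\log n)$. ∎

Thus, if the column-wise fronts are exact, Algorithm 1 yields a global optimum of (1) for every $q$.

## 4 Two variants

In this section the columns of $C$ are non-increasing, as in Section 1.1.

### 4.1 A single budget

We reduce the problem to $\tilde O(r)$ columns, using a classical fact.

> **(Z)** A sequence of $d$ residues modulo $d$, none occurring more than $p$ times, has a nonempty zero-sum subsequence of length at most $p$.

It follows from Scherk's theorem (1955). This states that finite subsets $Y,Y'$ of an abelian group satisfy $|Y+Y'|\ge|Y|+|Y'|-1$ if both contain $0$ and $0+0$ is the only representation of $0$.

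To deduce (Z), assume that no term is zero. Distribute the terms into $p$ sets without repetitions, and adjoin $0$ to each. If (Z) failed, the sum of these sets would have at least $d+1$ elements.

**Theorem 2.** *For one budget, (2) can be solved deterministically with $O(nr)$ arithmetic operations and additional time $\tilde O(r^{1+\gamma})$.*

*Proof.* We may assume $q<nr$ and require $w(x)=q$. Consider the greedy path of the unperturbed matrix $C$. Let $g$ be its last selection of weight at most $q$, and $\lambda$ the slope of the next edge. Weighted median selection among the hull edges finds both in $O(nr)$ operations.

Changing column $j$ by $d$ has reduced cost
$$\rho_j(d)=C(g_j+d,j)-C(g_j,j)-\lambda d\ge0 .$$
We must minimize the total reduced cost, with changes summing to $q-w(g)\in[0,r)$.

*Marking.* We run $\lceil\log_{5/4}(3r)\rceil+1$ rounds. A round makes one scan for each sign, each range $2^e\le|d|<2^{e+1}$, and each power of two $p\le2r$.

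The scan visits the pairs $(j,d)$ of that sign and range by increasing $\rho_j(d)/|d|$. It marks $j$ with label $d$ if $j$ is unmarked and this scan has used the label fewer than $p$ times. It stops after $4r$ marks.

At most $n_0=O(r\log^3(2r))$ columns are marked. For each $d$, only the $n_0$ cheapest columns can receive label $d$. Finding these takes $O(nr)$ operations, after which the scans cost $\tilde O(r^2)$.

*Some optimum changes only marked columns.* Choose an optimum with the fewest changes in columns never marked. Subject to this, minimize its changes in columns marked in the last round, then in the preceding round, and so on.

No nonempty set of its changes sums to zero, since such a set could be undone. By the walk in Lemma 1(c), it has at most $3r$ changes.

Fix a round. Suppose the optimum changes $\nu\ge1$ columns by $d$ that are still unmarked after this round. Let $p$ be the largest power of two not exceeding $\max(1,\nu/2)$, so that $p>\nu/4$. We claim that the scan for $d$ and $p$ used label $d$ exactly $p$ times.

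Otherwise, it made $4r$ marks before reaching any of these $\nu$ pairs. This forces $p\ge2$, and hence $2p\le\nu$. At least $r$ of the columns it marked are unchanged in the optimum. Distinct labels in the range are distinct modulo $|d|$.

By (Z), at most $p$ labels of these unchanged columns sum to $id$, where $1\le i<2p\le\nu$. Substitute them for $i$ of the $\nu$ changes. The scanning order shows that the cost does not increase, which contradicts the choice of the optimum. This proves the claim.

Moreover, all $p$ columns labelled $d$ in that scan are changed by the optimum. An unchanged one could take over one of the $\nu$ changes at no greater cost.

Let $k_t$ count the changed columns still unmarked after round $t$. Summing over $d$ gives $k_{t-1}-k_t\ge k_t/4$. Since $k_0\le3r$, the last $k_t$ is zero.

We fix the unmarked columns at $g$ and apply Theorem 1 to the others. ∎

### 4.2 Small average sparsity

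**Theorem 3.** *For an integer $1\le k\le r$, all values $f^*(q)$ with $q\le kn$ can be computed with high probability in time $\tilde O(nr\,k^{\gamma-1})$.*

*Proof.* Assume that $n$ is a power of two. Levels above $kn$ are never used, so assume also that $r\le kn$. Let $\ell$ be the power of two in $[r/k,2r/k)$, and partition the columns randomly into groups of size $\ell$.

Fix an optimum for each budget. Its expected weight in a group is less than $2r$. By the Chernoff bound for sampling without replacement, all these weights are at most $W=O(r\Lambda)$ with high probability, where $\Lambda=\lceil\log_2(2nr)\rceil$.

Once the front of each group is known up to weight $W$, Theorem 1 combines the groups in time
$$\tilde O\big((n/\ell)r^\gamma\big)=\tilde O(nk\,r^{\gamma-1})\le\tilde O(nr\,k^{\gamma-1}).$$

To compute the front of a group, place its columns randomly at the leaves of a binary tree. Fix a selection of weight at most $W$, and let $s,s'$ be its weights in the two children of a node.

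Two columns share a node of depth $t$ with probability at most $2^{-t}$. The expected sum of $ss'$ over these nodes is therefore at most $W^22^{-t-1}$. By Markov's inequality, with probability at least $1/2$, every node of every depth $t$ satisfies
$$ss'\le Z_t:=\Lambda W^22^{-t}.$$

Such pairs $(s,s')$ are covered by the rectangles $[0,a]\times[0,b]$ and their transposes, where $a\le2W$ is a power of two and $b=\min(a,2Z_t/a)$. We convolve the tables of the children only on these rectangles. Cutting a rectangle into squares bounds its cost by
$$\tilde O(a+ab^{\beta-1})=\tilde O\big(W+W^{2-\beta}Z_t^{\beta-1}\big).$$

The whole tree costs $\tilde O(\ell r+r^\beta\ell^{2-\beta})$. Every computed value is the cost of a selection, so the minimum over $O(\Lambda)$ trials is correct with high probability.

Summing over the $n/\ell$ groups gives $\tilde O(nr\,k^{\beta-1})$, and $\beta\le\gamma$. ∎

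## 5 Conclusion

The additive error in the selection step of Salmon can be removed for all budgets at once, deterministically. For integer costs, this takes truly subquadratic time per column.

The case $n=2$ is already a $(\min,+)$-convolution, and we leave open whether the exponent $(2+2\beta)/3$ can be lowered to $\beta$. The results concern the selection step only, not the computation of $C$. The logarithmic factors are large, and no experiments were performed.

## A The balancing algorithm

This appendix proves Lemma 3. Call the matrix $\Delta$. We maintain $z\in[0,1]^\ell$ with $\Delta z=\frac12\Delta\mathbf 1$, starting from $z=\frac12\mathbf 1$.

The coordinates are divided into intervals on which $z$ is constant, initially a single one. An interval is *floating* if its value is not $0$ or $1$.

In each of $\lceil\log_2\ell\rceil$ phases, halve every floating interval that is not a singleton. Then, while more than $\mu$ intervals float, take $\mu+1$ of them. Their column sums are linearly dependent, so we can move their values without changing $\Delta z$ until one reaches $0$ or $1$. Each phase makes at most $\mu$ moves.

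The column sums cost $\tilde O(\mu\ell)$ in total. A dependence is found with $O(\mu^3)$ operations on integers of $\tilde O(\mu)$ bits. Each move multiplies the common denominator of the floating values by one such integer. All moves together therefore cost $\tilde O(\mu^5)$.

At the end, at most $\mu$ coordinates are fractional. Round each of them to $1$ independently, with probability equal to its value. By Hoeffding's inequality, with probability at least $1/2$, every entry of $\Delta z$ changes by $O(r\sqrt{\mu\log(2\mu)})$. The method of conditional probabilities (Raghavan, 1988) finds such a rounding deterministically within the stated time. The zeros and ones of $z$ are the two parts. ∎
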